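# To Know the Plant or Not: How Many Retransmission Policies Does HARQ-Based Remote Estimation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid automatic repeat request (HARQ) improves the remote estimation of an unstable linear plant when the sensor chooses well between retransmitting and starting afresh. The optimal rule of Huang, Liu, Li and Vucetic must be recomputed for every plant, whereas a link layer offers only a few fixed rules. We ask how much is lost in this way, relative to the optimal mean-squared error (MSE) $J^*$. We consider acknowledgement-driven policies on static channels whose error probability does not increase with the number of retransmissions. On an explicit channel with an error floor, every single policy has MSE at least $(J^*)^{2-o(1)}$ along a sequence of scalar plants, and the exponent 2 is the worst possible on channels with a floor. A second policy removes almost all of this loss. For every channel with an error floor and every $\delta>0$, two fixed policies achieve $O((J^*)^{1+\delta})$ for all stabilizable plants of bounded dimension and parameters. For scalar plants and polynomial combining gain, we also find the best ratio to $J^*$ that $K$ policies can guarantee, up to $o(1)$ in the exponent. It is a power of the $(1-1/K)$-fold iterate of the logarithm of the inverse stability margin. On these channels, no finite set of policies comes within a constant factor of $J^*$.

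## I. Introduction

A sensor that reports an unstable process over a HARQ link faces a choice after each failure. A retransmission is more likely to be decoded, but it carries an older measurement. Huang, Liu, Li and Vucetic [1] formulated this choice as a Markov decision process and gave a sufficient condition for a bounded MSE. They also proposed a myopic policy, and suggested that industrial wireless standards adopt HARQ.

Their performance-optimal policy depends on the plant. As a benchmark they used the policy that minimizes the age of information (AoI) [2], which does not, and they observed a gap between the two in simulations. This observation leaves a basic question open. Is AoI merely the wrong surrogate, or must *every* plant-independent rule lose? And if a standard may list several rules, how many does it need?

Later work treats Markov fading [3], optimized HARQ parameters [4] and signal-dependent control [5], in each case for a given plant. Optimal preemption of status updates has been studied for a given age penalty [6], [7]. The closest result on universality is that of Bedewy, Sun and Shroff [8]. They show that one policy is optimal for all non-decreasing age penalties under exponential service. They also show that a non-preemptive policy is within an additive gap of the optimal mean age under new-better-than-used service. The estimation MSE grows exponentially with the age, so a bound on the mean age does not control it. To our knowledge, no lower bound is known for plant-independent HARQ policies.

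We answer both questions for static channels with non-increasing error probabilities. Our contributions are the following.

- **One policy is not enough.** We prove a lower bound that holds on every such channel and for every policy, including randomized and history-dependent ones. On channels with an error floor, the worst case of the best single policy is exactly a squaring of the optimal MSE, up to $o(1)$ in the exponent. The loss is also polynomial in the exponential error model used in [1].
- **Two policies are nearly enough.** On every channel with an error floor, two deterministic policies achieve $O((J^*)^{1+\delta})$ for all stabilizable plants of bounded dimension and parameters. The choice between them is one bit, determined by the spectral radius.
- **The full tradeoff.** For scalar plants and polynomial combining gain, we give matching upper and lower bounds for $K$ policies. For $K=2$, the answer involves a function $u$ with $u(u(z))=\ln z$.

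Several tools have precedents. Fixed lists of cutoffs are standard in the theory of restarts [9], and interleaved schedules selected by advice bits appear in online bidding [10]. Fractional iterates of the exponential are classical [11] and also occur in circuit complexity [12]. The last step of our $K$-policy lower bound is a colouring argument of the kind used for interval distance graphs [13].

## II. System Model

### A. Dynamic Process and Estimation

We use the model of [1]. The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with independent white Gaussian noises of covariances $Q$ and $R$. We write $\alpha\triangleq\rho^2(A)>1$. The sensor runs a steady-state Kalman filter with error covariance $\bar P_0$.

Let $\tau_k\ge1$ be the age of the freshest decoded estimate at the start of slot $k$. The MSE in that slot is $c(\tau_k)$, where
$$c(j)\triangleq\operatorname{Tr}f^j(\bar P_0),\qquad f(X)\triangleq AXA^T+Q .$$

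We use two families of plants, each with a growth function $s$.

1) *Scalar plants* have $A=\sqrt\alpha$ and $C=Q=R=1$, with $\alpha$ bounded away from 1. Here $s(j)\triangleq\alpha^j$. Since $\bar P_0\in[\frac12,1]$, we have $\frac12\alpha^j\le c(j)\le\frac{\alpha}{\alpha-1}\alpha^j$.

2) For integers $n,\kappa\ge1$, the *class* $\mathcal P(n,\kappa)$ consists of the plants of dimension $n$ with $\|A\|\le\kappa$, $\kappa^{-1}I\preceq Q\preceq\kappa I$ and $\bar P_0\preceq\kappa I$. Here $s(j)\triangleq\sum_{i=0}^j\|A^i\|^2$, and $\kappa^{-1}s(j-1)\le c(j)\le n\kappa\, s(j)$.

For a scalar plant, the two choices of $s$ differ by a bounded factor. In both families $s$ is increasing, $s(0)=1$, and
$$s(i+j)\le s(i)s(j),\qquad s(j)\ge\alpha^j,\qquad c(j)\asymp s(j)\quad(j\geq 1). \tag{1}$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on the plant within its family.

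### B. HARQ-Based Communication

One packet is sent per slot, and feedback is immediate and error-free. A packet that has already failed $r$ times fails again with probability $g(r)$. After a success, the sensor sends a new packet. After a failure, it either retransmits or *drops* the packet and sends a new one. The number of retransmissions is not limited.

If a packet is decoded at its $y$-th attempt, the next age is $y$. After a failure, the age increases by one. We start with a new packet and $\tau_1=1$.

**Assumption 1.** $1>g(0)\ge g(1)\ge g(2)\ge\cdots$, and $g(r)>0$ for all $r$.

Monotonicity is not required in [1], but it holds in the numerical model used there. We write
$$\lambda\triangleq1-g(0),\qquad p\triangleq\lim_{r\to\infty}g(r),\qquad G(j)\triangleq\prod_{r<j}g(r).$$
Then $\ln G$ is concave, and $p^j\le G(j)\le e^{-\gamma j}$ with $\gamma\triangleq-\ln g(0)$.

The channel has an *error floor* if $p>0$, as happens when a slot can be lost entirely. It has *order* $m>1$ if $p>0$ and
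$$G(j)\asymp(j+1)^{m-1}p^j .$$
This is what we mean by polynomial combining gain.

### C. Performance Metric and Problem Formulation

A *policy* $\pi$ chooses its actions from the past actions, the past acknowledgements and private randomness. It need not be stationary. As in [1], it does not see the measurements. Its MSE is
$$J_\pi\triangleq\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb E[c(\tau_k)],$$
and $J^*\triangleq\inf_\pi J_\pi$ is the optimum for the given plant.

A *library* $\mathcal L$ is a finite set of policies chosen with knowledge of the channel, before the plant is known. Each plant then uses the best member, so
$$J_{\mathcal L}\triangleq\min_{\pi\in\mathcal L}J_\pi .$$
Our problem is to compare $J_{\mathcal L}$ with $J^*$. Only the retransmission rule is restricted, and the filters still know the plant.

## III. Bounds on the Performance-Optimal Policy

Define
$$W(j)\triangleq s(j)G(j),\qquad M[\ell]\triangleq\sum_{0\le j<\ell}W(j),\qquad M\triangleq M[\infty],\qquad \mu\triangleq\sup_jW(j).$$

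A *list policy* $(\ell_1,\ell_2,\dots)$ gives at most $\ell_i$ attempts to the $i$-th packet sent since the last success. The *persistent* policy has $\ell_1=\infty$ and never drops a packet.

**Lemma 1.** A list policy satisfies $J_\pi\lesssim s(1)\,M\,U\,V$, where
$$U\triangleq\sum_iM[\ell_i]\prod_{j<i}G(\ell_j),\qquad V\triangleq\sum_i\prod_{j<i}W(\ell_j).$$

**Proposition 1.** We have $M\lesssim J^*\le J_{\rm pers}\lesssim s(1)M^2$. In particular, $J^*<\infty$ if and only if $p\alpha<1$.

The next lemma reduces an arbitrary policy to a random set of dropping times.

**Lemma 2.** For every policy $\pi$ there is a random set $D$ of positive integers, whose law does not depend on the plant, with the following properties. For every stabilizable scalar plant, every nonempty finite set $I$ of positive integers, and all integers $d\ge0$ and $v\ge1$,
$$J_\pi\ \ge\ \tfrac{\lambda}{2}\,\mathbb P[D\cap I\ne\emptyset]\;M\min_{t\in I}W(t), \tag{2}$$
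$$J_\pi\ \ge\ \tfrac{\lambda^2}{2}\,\mathbb P[D\cap(d,d+v)=\emptyset]\;G(d)\,M[v]\,M. \tag{3}$$
For the persistent policy, $D=\emptyset$.

*Proofs.* See Appendix A. ∎

**Remark 1.** Under Assumption 1, the sufficient condition of [1] reads $g(1)\alpha<1$. Proposition 1 gives the exact range $p\alpha<1$ by an elementary comparison, similar in spirit to that in [8]. Our asymptotic statements concern the edge of this range, $\alpha\uparrow1/p$, where $1/0=\infty$. There $M\to\infty$.

**Remark 2.** The two bounds in Lemma 2 pull in opposite directions. A policy that stops dropping will sometimes deliver a very stale packet just before a second long run of failures, which costs $M^2$. A drop after $t$ failures makes this event exponentially rare in $t$. However, it discards the combining gain, which costs a factor $W(t)$. Which dropping times are cheap depends on the plant.

## IV. Plant-Independent Policies

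### A. One Policy

**Theorem 1.** Under Assumption 1, for every policy $\pi$ there is a sequence of scalar plants with $\alpha\uparrow1/p$ along which
$$J_\pi\ \ge\ \mu\,M^{1-o(1)} .$$

*Proof.* See Appendix B. ∎

Thus, on any channel where $\mu=M^{1-o(1)}$, no single policy has a better worst-case exponent than the persistent one.

### B. Two Policies

**Theorem 2.** Suppose that Assumption 1 holds and $p>0$. For all $n$, $\kappa$ and $\delta>0$, there is a library $\mathcal L$ of two list policies such that
$$J_{\mathcal L}\ \lesssim\ M^{1+\delta}\ \lesssim\ (J^*)^{1+\delta}$$
for every stabilizable plant in $\mathcal P(n,\kappa)$. The constants may depend on $g$, $n$, $\kappa$ and $\delta$. The policy to use is determined by $\rho(A)$ alone.

*Proof.* See Appendix C. ∎

In particular, $J^*=M^{1+o(1)}$ on every channel with an error floor. Together, the two theorems give the exact worst case for one policy.

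**Corollary 1.** Let $0<p<1/e$ and $G(j)=p^je^{\sqrt j}$. Every policy has $J_\pi\ge(J^*)^{2-o(1)}$ along a sequence of scalar plants with $J^*\to\infty$. Conversely, on every channel with an error floor, $J_{\rm pers}\lesssim(J^*)^2$.

*Proof.* This profile satisfies Assumption 1. Put $p\alpha=e^{-1/z}$, so that $W(j)=e^{\sqrt j-j/z}$. Then $\ln\mu\sim z/4$ as $z\to\infty$. Also $W(j)\le e^{-j/(2z)}$ for $j\ge4z^2$, so $M\lesssim z^2\mu$. Hence $\mu=M^{1-o(1)}$, and Theorems 1 and 2 give the lower bound. The converse is Proposition 1, since $s(1)$ is bounded when $p>0$. ∎

### C. Any Number of Policies

Consider scalar plants on a channel of order $m$. Define the *inverse stability margin* $z$ by $p\alpha=e^{-1/z}$. As $z\to\infty$,
$$W(j)\asymp(j+1)^{m-1}e^{-j/z},\qquad M\asymp z^m,\qquad \mu\asymp z^{m-1}. \tag{4}$$

Let $\Phi(t)=t$ on $[0,1]$, and extend it by $\Phi(e^t)=\Phi(t)+1$. This is a continuous increasing bijection of $[0,\infty)$. Define
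$$u_K(z)\triangleq\Phi^{-1}\!\big(\Phi(z)-1+1/K\big),$$
the $(1-1/K)$-fold iterate of the logarithm. For example, $u_1(z)=z$ and $u_2(u_2(z))=\ln z$. Appendix D verifies that
$$u_{K+1}(z)=u_K(z)^{o(1)},\qquad \ln z=u_K(z)^{o(1)} . \tag{5}$$

**Theorem 3.** Suppose that Assumption 1 holds and the channel has order $m>1$. Fix $K\ge1$ and consider scalar plants.

(i) There is a library of $K$ list policies with
$$J_{\mathcal L}/J^*\ \le\ u_K(z)^{\,m-1+o(1)}\qquad\text{as }z\to\infty .$$

(ii) Every library of $K$ policies satisfies
$$J_{\mathcal L}/J^*\ \ge\ u_K(z)^{\,m-1-o(1)}\qquad\text{along some sequence }z\to\infty .$$

*Proof.* See Appendix D. ∎

**Remark 3.** The first policy leaves a polynomial ratio, and the second brings it below every power of $z$. By (5), each further policy brings the ratio below every positive power of the previous one. Yet no finite library keeps it within a power of $\ln z$, let alone within a constant.

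## V. Delay-Optimal and Myopic Policies: Two Benchmarks

The delay-optimal policy of [1] does not depend on the plant, so Theorem 1, Corollary 1 and Theorem 3(ii) with $K=1$ apply to it. They apply equally to the optimizer of any other fixed age penalty. No change of surrogate can therefore close the gap on these channels.

The myopic policy of [1] does use the plant, but this need not help it.

**Proposition 2.** Suppose that $g(0)-g(1)>p$. For scalar plants with $\alpha$ close enough to $1/p$, the myopic policy coincides with the persistent policy, and its MSE is $\gtrsim M^2$.

*Proof.* In the state $(r,q)$ of [1], the myopic policy retransmits when
$$\big(g(0)-g(r+1)\big)c(q+2)>\big(1-g(r+1)\big)c(r+2)-\lambda c(1).$$
After a failure $q\ge r+1$, so $c(q+2)\ge\alpha\,c(r+2)$. The inequality therefore holds whenever $\alpha(g(0)-g(1))\ge1$. Now apply (3) with $d=0$ and $v\to\infty$. ∎

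## VI. Examples

*Two-copy combining.* Suppose that each slot is independently lost, weak or strong, with positive probabilities $p$, $p'$ and $\lambda$. Decoding needs one strong copy or two weak ones. Then $G(j)=p^j(1+jp'/p)$, which satisfies Assumption 1 and has order 2.

*Arbitrary order.* The profile $g(r)=p(r+m)/(r+1)$, with $p<1/m$, has order $m$. Proposition 2 applies to it when $m>3$.

The table lists the resulting MSEs for scalar plants. Each library entry is attained for all large $z$, and no library of that size beats it for all large $z$.

| Channel | Persistent | One policy | $K\ge2$ policies | $J^*$ |
|---|---|---|---|---|
| Two-copy | $\Theta(z^4)$ | $z^{3+o(1)}$ | $z^2u_K(z)^{1+o(1)}$ | $z^{2+o(1)}$ |
| Order $m$ | $\Theta(z^{2m})$ | $z^{2m-1+o(1)}$ | $z^mu_K(z)^{m-1+o(1)}$ | $z^{m+o(1)}$ |

*The exponential model.* The numerical study in [1] uses a channel without an error floor. One policy loses polynomially there too.

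**Proposition 3.** Let $g(r)=(1-\lambda)h^r$ with $0<h<1$. For scalar plants with $\alpha\to\infty$, we have $\mu=M^{1-o(1)}$ and $J^*\le M^{15/8+o(1)}$. Hence every policy has
$$J_\pi\ge(J^*)^{16/15-o(1)}$$
along a sequence $\alpha\to\infty$. The myopic policy satisfies this bound for all large $\alpha$.

*Proof.* See Appendix E. ∎

## VII. Conclusions

On static monotone channels with an error floor, one fixed retransmission rule can be forced to square the optimal MSE, while two rules bring the exponent arbitrarily close to one. With polynomial combining gain, the remaining loss for scalar plants is governed by fractional iterates of the logarithm. These results are asymptotic and do not predict the gain at a particular stability margin. For channels without an error floor, the exact loss and the value of a second policy remain open.

## Appendix A: Proofs of Lemmas 1 and 2 and Proposition 1

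A *cycle* begins in slot 1 or just after a success, and ends with the next success. Cycles are almost surely finite, because every slot succeeds with probability at least $\lambda$. A cycle of length $X$ that begins at age $y$ has ages $y,\dots,y+X-1$. If its last packet uses $Y$ attempts, the next cycle begins at age $Y$.

*Proof of Lemma 1.* Under a list policy, the pairs $(X,Y)$ are i.i.d. across cycles. By (1),
$$\mathbb E[s(Y)]\le\sum_i\prod_{j<i}G(\ell_j)\sum_{y=1}^{\ell_i}s(y)G(y-1)\le s(1)U,$$
$$\mathbb E\sum_{j<X}s(j)=\sum_js(j)\,\mathbb P[X>j]\le\sum_iM[\ell_i]\prod_{j<i}W(\ell_j)\le MV .$$
A cycle beginning at age $y$ costs $\lesssim s(y)\sum_{j<X}s(j)$, and $y$ is independent of $X$. Its expected cost is therefore $\lesssim s(1)MUV$. The first $N$ slots lie within the first $N$ cycles, which proves the claim. ∎

*Proof of Proposition 1.* Let $j<k$. We have $\tau_k>j$ exactly when no packet first sent in slots $k-j,\dots,k-1$ is decoded in those slots. In the $i$-th of these slots, such a packet has failed at most $i-1$ times, so it fails with conditional probability at least $g(i-1)$. Hence $\mathbb P[\tau_k>j]\ge G(j)$ under every policy.

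Since $s$ is increasing and $G(j)-G(j+1)\ge\lambda G(j)$,
$$\liminf_k\mathbb E[s(\tau_k)]\ge\sum_js(j+1)\big(G(j)-G(j+1)\big)\ge\lambda M .$$
The upper bound is Lemma 1 with $U=M$ and $V=1$. Finally, $W(j)^{1/j}\to p\alpha$ and $W(j)\ge(p\alpha)^j$, so $M<\infty$ exactly when $p\alpha<1$. ∎

*Proof of Lemma 2.* Represent the policy's randomness by a seed independent of the channel. Let cycle $i$ begin in slot $\sigma_i$. Let $D_i$ be the set of $t\ge1$ such that the policy would drop its packet if the first $t$ slots of this cycle failed. This set is determined by the seed and the history before $\sigma_i$.

Given this information, let $S_i(j)$ be the probability that the first $j$ slots of the cycle fail. Monotonicity of $g$ gives
$$S_i(j)\ge G(j),\qquad S_i(t+j)\ge G(t)G(j)\quad(t\in D_i). \tag{6}$$

Consider the measures
$$\Lambda_N\triangleq\frac1N\sum_i\mathbb P[\sigma_i\le N,\ D_i\in\cdot\,]$$
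on the compact space $\{0,1\}^{\mathbb N}$. Their masses lie in $[\lambda,1]$, and they do not depend on the plant. Fix a weakly convergent subsequence, and let $D$ have the normalized limit law. For an event $\mathcal E$ that depends on finitely many coordinates, $\lim\Lambda_N(\mathcal E)\ge\lambda\,\mathbb P[D\in\mathcal E]$ along this subsequence.

To prove (2), fix $B>\max I$. If $t\in D_i\cap I$, then by (6) the first $B$ slots of cycle $i$ have conditional expected cost at least
$$\tfrac12\sum_{j<B}\alpha^jS_i(j)\ \ge\ \tfrac12W(t)\,M[B-\max I].$$
For $\sigma_i\le N$, these slots lie within the first $N+B$ slots. Sum over such cycles and divide by $N$. Then let $N\to\infty$ along the subsequence, and finally let $B\to\infty$.

To prove (3), suppose that $D_i\cap(d,d+v)=\emptyset$. Let $t$ be the largest element of $D_i\cup\{0\}$ that is at most $d$. With probability at least $G(d)$, the first $t$ slots fail and a packet is started that is allowed at least $v$ attempts. For $y\le v$, this packet is decoded at attempt $y$ with probability at least $\lambda G(y-1)$. In that case, the first $B$ slots of the next cycle have expected cost at least $\frac12\alpha^yM[B]$, by (6).

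Summing over $y\le v$ gives an expected cost of at least $\frac\lambda2G(d)M[v]M[B]$. For $\sigma_i\le N$, this cost is incurred within the first $N+d+v+B$ slots. Distinct cycles have distinct successors, so we may sum over $i$ and take limits as before. ∎

## Appendix B: Proof of Theorem 1

If $g(r)=p$ for some $r$, then $\mu\le\sup_jG(j)/p^j<\infty$, and Proposition 1 suffices. Assume therefore that $g(r)>p$ for all $r$, and let $D$ be given by Lemma 2.

Suppose first that $D$ is finite with positive probability. Then $\mathbb P[D\cap(d,\infty)=\emptyset]>0$ for some $d$. Letting $v\to\infty$ in (3) gives $J_\pi\gtrsim M^2\ge\mu M$ for all stabilizable scalar plants, with a constant that depends on $\pi$.

Otherwise, $D$ almost surely meets infinitely many of the sets
$$I_i\triangleq\mathbb N\cap\big(e^{\sqrt{i-1}},e^{\sqrt i}\,\big].$$
By the Borel–Cantelli lemma, $\mathbb P[D\cap I_i\ne\emptyset]\ge i^{-2}$ for infinitely many $i$. For each such $i$, put $j_i=\lfloor e^{\sqrt i}\rfloor$ and choose $\alpha=1/g(j_i)$. These plants are stabilizable, and $\alpha\uparrow1/p$.

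Since $W(j+1)/W(j)=\alpha g(j)$, the sequence $W$ is non-decreasing up to $j_i$ and non-increasing afterwards. Thus $\mu=W(j_i)$ and $M\ge j_i+1$, so that $i\le(\ln M)^2$. Concavity of $\ln W$ and $W(0)=1$ give
$$W(t)\ge\mu^{t/j_i}=\mu^{1-o(1)}\qquad\text{uniformly for }t\in I_i .$$
By (2), $J_\pi\gtrsim(\ln M)^{-4}M\mu^{1-o(1)}$. Since $1\le\mu\le M$, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

*Step 1: A concave envelope.* Write the Schur form of $A$ as a diagonal matrix plus a strictly upper triangular matrix of norm at most $2\kappa$. In the expansion of $A^i$, every product containing $n$ or more triangular factors vanishes. Hence $\|A^i\|\le\rho(A)^i(1+2\kappa i)^{n-1}$, and
$$s(j)\le(j+1)^\nu\alpha^j,\qquad \nu\triangleq1+4\kappa(n-1).$$

Let $\psi$ be the piecewise linear interpolation of
$$j\mapsto\ln\big(G(j)/p^j\big)+(\nu+2)\ln(j+1).$$
It is concave, increasing and unbounded, with $\psi(0)=0$ and $\psi(t)=o(t)$.

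For $\varepsilon>0$, put $\varphi(t)=\psi(t)-\varepsilon t$, and call $L=\max_{t\ge0}\varphi(t)$ the *level* of $\varepsilon$. A plant is assigned $\varepsilon=-\ln(p\alpha)$. Then
$$W(j)\le\frac{e^{\varphi(j)}}{(j+1)^2},\qquad M[\ell]\le2\exp\Big(\max_{t\le\ell}\varphi(t)\Big),\qquad M\le2e^L. \tag{7}$$

Conversely, we claim that
$$e^L\lesssim M^{\nu+3}. \tag{8}$$
The maximum of $\varphi$ is attained at an integer $j$, so $e^L=(j+1)^{\nu+2}\omega$ with $\omega=\alpha^jG(j)$. By concavity, $W(i)\ge\alpha^iG(i)\ge\omega^{i/j}$ for $0<i\le j$.

- If $\omega\ge1$, then $M\ge j+1$ and $M\ge\omega$, which gives (8).
- If $\omega<1$, the terms with $i\le j/(\nu+2)$ give $M\ge(j+1)\,\omega^{1/(\nu+2)}/(\nu+2)$, which also gives (8).

*Step 2: Comparing levels.* As $\varepsilon$ increases from $0$ to $\psi(1)$, its level decreases continuously and strictly from $\infty$ to $0$. For $L>0$, let $\varepsilon_L$ and $\varphi_L$ be the corresponding parameter and function. Let $b(L)$ be the positive zero of $\varphi_L$.

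The function $b$ is non-decreasing. Since $L\le\psi(b(L))$, we also have $b(L)/L\to\infty$. By concavity and (7), a plant of level $L$ satisfies
$$W(\ell)\le\tfrac14\qquad\text{for every integer }\ell\ge b(L). \tag{9}$$

For $0<L'\le L$, we have $(\varepsilon_{L'}-\varepsilon_L)\,b(L')=\varphi_L(b(L'))\le L$. Therefore
$$\varphi_L(t)=\varphi_{L'}(t)+(\varepsilon_{L'}-\varepsilon_L)t\ \le\ L'+\frac{t}{b(L')}\,L\qquad(t\ge0). \tag{10}$$

*Step 3: The two lists.* Fix $0<\eta<\frac12$. Choose $L_0\ge\gamma$ such that $b(L)\ge L/(\gamma\eta^5)$ for all $L\ge\eta L_0$. For $i\ge1$, define
$$t_i\triangleq\eta\,b(\eta L_{i-1}),\qquad
L_i\triangleq\begin{cases}\eta\gamma t_i,&\text{if }b(\eta\gamma t_i)\le\eta\,b(\gamma t_i),\\ \gamma t_i,&\text{otherwise.}\end{cases}$$
By induction, $t_i\ge L_{i-1}/(\gamma\eta^3)\ge1$, and
$$L_i\ge\eta^{-2}L_{i-1},\qquad t_{i+1}\ge\eta^{-2}t_i,\qquad L_i\le\gamma t_i. \tag{11}$$

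The two cases in the definition ensure that
$$t_{i+2}\ge b(L_i). \tag{12}$$
In the first case, $\eta L_{i+1}\ge L_i/\eta=\gamma t_i$, so $t_{i+2}\ge\eta\,b(\gamma t_i)\ge b(L_i)$. In the second case, $t_{i+1}=\eta\,b(\eta L_i)>\eta^2b(L_i)$, and (11) gives (12).

Put $\ell_i=\lceil t_i\rceil\le2t_i$. The library consists of the lists $(\ell_1,\ell_3,\ell_5,\dots)$ and $(\ell_2,\ell_4,\ell_6,\dots)$.

*Step 4: Performance.* Let the plant have level $L\in(L_{i-1},L_i]$, and use the list containing $\ell_i$.

Consider an entry $\ell_{i-2d}$ of this list, with $d\ge0$. Apply (10) with $L'=\eta L_{i-d-1}$, for which $b(L')=t_{i-d}/\eta$. By (11), for all $t\le\ell_{i-2d}$,
$$\varphi_L(t)\le\eta L_{i-d-1}+2\eta L\,\frac{t_{i-2d}}{t_{i-d}}\le3\eta\,4^{-d}L .$$
Hence (7) gives
$$W(\ell_{i-2d})\le\tfrac14\exp(3\eta4^{-d}L),\qquad M[\ell_{i-2d}]\le2e^{3\eta L}.$$
Every entry after $\ell_i$ has $W\le\frac14$, by (9) and (12). Since $\sum_d3\cdot4^{-d}=4$, we obtain $V\le\frac43e^{4\eta L}$.

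In the sum $U$, every term after the one for $\ell_i$ contains the factor $G(\ell_i)\le e^{-\gamma t_i}\le e^{-L}$. This cancels the bound $M[\ell]\le2e^L$. All other factors $G$ are at most $g(0)<1$, so the sum is dominated by a geometric series and $U\lesssim e^{3\eta L}$.

Lemma 1 and (8) now give
$$J_{\mathcal L}\lesssim Me^{7\eta L}\lesssim M^{1+7(\nu+3)\eta}.$$

If instead $L\le L_0$, use the first list. Then $M\le2e^{L_0}$, and $\varphi\le\varphi_{L_1}$ gives $W(\ell_j)\le\frac14$ for $j\ge3$. Thus $U$ and $V$ are bounded, and the same estimate holds because $M\ge1$.

Taking $\eta\le\delta/(7(\nu+3))$ and applying Proposition 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3

We first verify (5). The function $\Phi$ is 1-Lipschitz, and $\Phi(t)=3+\Phi(\ln\ln\ln t)$ for large $t$. Hence $\Phi(t^a)-\Phi(t)\to0$ for every fixed $a>0$. On the other hand, both $\Phi(u_K(z))-\Phi(u_{K+1}(z))$ and $\Phi(u_K(z))-\Phi(\ln z)$ are positive constants. This proves (5).

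Below we write $u=u_K$.

*Achievability.* Fix a large $z_0$ and put
$$z_i\triangleq\Phi^{-1}\big(\Phi(z_0)+i/K\big),\qquad \ell_i\triangleq\lceil m z_i\ln z_i\rceil .$$
Then $z_{i+K}=e^{z_i}$. The library consists of the lists $(\ell_a,\ell_{a+K},\ell_{a+2K},\dots)$ for $a=1,\dots,K$.

By (4), $M[\ell]\lesssim\ell^m$ uniformly in $z$. Thus
$$M[\ell_{j+K}]\,G(\ell_j)\lesssim\exp(2mz_j-\gamma mz_j\ln z_j).$$
The right side is summable in $j$, so $U\lesssim1$ for each list.

Given a large $z$, choose $i$ with $z_{i+K-1}<z\le z_{i+K}$, and use the list containing $\ell_i$. Note that $z_i=u(z_{i+K-1})<u(z)$. If $z_0$ is large enough, (4) gives the following bounds on the entries of this list.

- For $j\ge i+K$, we have $z\le z_j$. Hence $W(\ell_j)\lesssim(z_j\ln z_j)^{m-1}z_j^{-m}$, so $W(\ell_j)\le\frac12$.
- For $j=i$, we have $W(\ell_i)\lesssim(z_i\ln z_i)^{m-1}$.
- For $j\le i-K$, we have $W(\ell_j)\le z_j^m$. Since $z_{j+K}\ge z_j^2$, the product of these bounds is at most $z_{i-K}^{2m}=(\ln z_i)^{2m}$.

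The list has $O(\ln z_i)$ entries up to $\ell_i$. Therefore $V\lesssim z_i^{m-1}(\ln z_i)^{3m}$, and Lemma 1 gives
$$J_{\mathcal L}\lesssim z^m\,u(z)^{m-1}\big(\ln u(z)\big)^{3m}. \tag{13}$$
Since $J^*\gtrsim z^m$, this proves (i). Applying (13) with $K+1$ policies and using (5) also gives
$$J^*\le z^m\,u_K(z)^{o(1)}. \tag{14}$$

*Converse.* For $K=1$, statement (ii) follows from Theorem 1, (4) and (14). Let $K\ge2$. By (14), it suffices to show that no library of $K$ policies satisfies
$$J_{\mathcal L}=o\big(z^mu(z)^{m-1}\big). \tag{15}$$

Suppose that (15) holds. Colour each large $z$ by a policy that attains $J_{\mathcal L}$ at $z$. Let $D^z$ be the random set that Lemma 2 assigns to this policy. Its law depends only on the colour. Put
$$\xi\triangleq\frac1{2\ln(1/p)},\qquad \theta\triangleq\tfrac12\min(\xi,1).$$

By (4), $W(t)\gtrsim u(z)^{m-1}$ for integers $t\in[\theta u(z),z]$. Thus (2) and (15) imply
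$$\mathbb P\big[D^z\cap[\theta u(z),z]\ne\emptyset\big]\to0. \tag{16}$$

Next apply (3) with $d=\lfloor\xi\ln z\rfloor$ and $v=\lfloor z/2\rfloor$. Here $G(d)\ge z^{-1/2}$ and $M[v]\asymp z^m$, so
$$J_{\mathcal L}\gtrsim z^{2m-1/2}\;\mathbb P\big[D^z\cap(\xi\ln z,z]=\emptyset\big].$$
Since $u(z)\le z$, (15) forces this probability to tend to zero. Combining this with (16) gives
$$\mathbb P\big[D^z\cap(\xi\ln z,\theta u(z))\ne\emptyset\big]\to1. \tag{17}$$

Say that $y$ *conflicts with* $z$ if
$$u(y)\le2\ln z\qquad\text{and}\qquad u(z)\le2y .$$
In that case $(\xi\ln z,\theta u(z))\subseteq[\theta u(y),y]$. For sufficiently large $y$ and $z$, the probability in (16) at $y$ is below $\frac12$, and the probability in (17) at $z$ is above $\frac12$. Conflicting points must therefore have different colours.

Fix a large $y$, and put $y_j=\Phi^{-1}(\Phi(y)+j/K)$ for $0\le j\le K-1$. For $i<j$,
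$$u(y_i)=\ln y_{i+1}\le\ln y_j,\qquad u(y_j)\le u(y_{K-1})=y\le y_i .$$
So $y_0,\dots,y_{K-1}$ conflict pairwise and use all $K$ colours.

The definition of conflict leaves a factor of 2 to spare. By continuity of $u$, every $y'$ close enough to $y$ also conflicts with $y_1,\dots,y_{K-1}$. It must then have the same colour as $y$.

The colouring is thus locally constant on a half-line, and hence constant there. This contradicts the fact that $y_0$ and $y_1$ have different colours. ∎

## Appendix E: Proof of Proposition 3

Put $\beta=\ln(1/h)$ and $j_*=(\ln\alpha)/\beta$. Then
$$\ln G(j)=-\beta j^2/2+O(j),$$
and $\ln W$ is a concave quadratic in $j$. Both $\ln\mu$ and $\ln M$ equal $\beta j_*^2/2+O(j_*)$. In particular, $\mu=M^{1-o(1)}$ and $\alpha=M^{o(1)}$.

Let $d=\lceil j_*/2\rceil$. Consider the policy that drops its packet exactly when a failure raises the age to $d$. A cycle that begins at age $y<d$ gives its first packet $d-y$ attempts and its second packet unlimited attempts. A cycle that begins at age $y\ge d$ gives its first packet unlimited attempts. Define
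$$\Gamma\triangleq\max_{0\le j<d}G(j)\,G(d-1-j).$$

Each cycle uses at most two packets. Hence a cycle begins at age $y$ with probability at most $2G(y-1)$, and at an age of at least $d$ with probability at most $2G(d-1)$. The probability that a given cycle starts an unlimited packet is therefore at most
$$\sum_{y<d}2G(y-1)G(d-y)+2G(d-1)\le2d\,\Gamma .$$
Only an unlimited packet can use $d$ or more attempts. So for $y\ge d$, a cycle begins at age $y$ with probability at most $2d\,\Gamma\,G(y-1)$.

We now bound the expected sum of $\alpha^{\tau_k}$ over one cycle, in three parts.

- Slots of limited packets contribute at most $2\alpha\sum_{i+j<d}W(i)W(j)\le2d^2\alpha^d\,\Gamma$. Here we used that $W$ is increasing on $[0,d]$ for large $\alpha$.
- An unlimited second packet starts at age $d$ and contributes at most $2d\,\Gamma\alpha^dM$.
- Cycles that begin at an age of at least $d$ contribute at most $2d\,\Gamma\sum_y\alpha^yG(y-1)\,M\le2d\,\Gamma\alpha M^2$.

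As in Lemma 1, the sum of these bounds controls the average MSE. Now $\alpha^d=M^{1+o(1)}$, and
$$\ln\Gamma=-\beta d^2/4+O(d)=-\big(\tfrac18+o(1)\big)\ln M .$$
Thus $J^*\le M^{15/8+o(1)}$. The remaining claims follow from Theorem 1 and Proposition 2. ∎
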